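\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}

\newcommand{\fro}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\two}[1]{\lVert #1\rVert_2}
\newcommand{\one}{\mathbf 1}
\newcommand{\cW}{\mathcal W}

\title{A Short Proof of the Minimax Rate for Graphons With Spectral Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimating the edge probabilities of an $n$-node random graph drawn from a graphon whose eigenvalues decay polynomially with exponent $\alpha$. Chen and Lei proved that singular value thresholding has risk $O(n^{-(2\alpha-1)/(2\alpha)})$, and that for $\alpha>1$ this is minimax optimal up to a logarithmic factor. We give a short, self-contained proof of both statements. Our lower bound uses one explicit graphon, under which many edge probabilities are fair coin flips that each affect a single edge. It needs no packing sets and no information inequalities. The argument also removes the logarithmic factor, covers every $\alpha>1/2$, and requires no assumption on the diagonal of the graphon.
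\end{abstract}

\section{Introduction}
A network on $n$ nodes is recorded by its adjacency matrix $A$, a symmetric binary matrix with zero diagonal. Each pair of nodes is observed only once, so the chance that a given pair is linked can be learned only if different pairs share some structure.

Graphons are the standard way to describe such structure when the nodes are exchangeable \citep{lovasz}. A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. The nodes receive unobserved positions $\xi_1,\dots,\xi_n$, independent and uniform on $[0,1]$, which determine the probability matrix
\[
M_{ij}=W(\xi_i,\xi_j)\quad(i\ne j),\qquad M_{ii}=0.
\]
Given the positions, the entries $A_{ij}$, $i<j$, are independent $\mathrm{Bernoulli}(M_{ij})$ variables. The law of $A$ does not determine $W$, and the usual target is therefore $M$. The risk of an estimator $\widehat M=\widehat M(A)$ is
\[
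R_n(\widehat M,W):=\frac1{n^2}E\fro{\widehat M-M}^2,
\]
averaged over both the positions and the edges.

\paragraph{Previous Work}
Minimax rates for block models and H\"older graphons were found by \citet{gao} and \citet{klopp}. \citet{chatterjee} introduced the polynomial-time method of universal singular value thresholding (USVT), and \citet{xu} bounded its risk in terms of the eigenvalues of $M$.

\citet{chenlei} studied graphons whose $\ell$-th eigenvalue is $O(\ell^{-\alpha})$ and whose diagonal satisfies a regularity condition. Their main result has two halves: USVT has risk $O(n^{-\frac{2\alpha-1}{2\alpha}})$ for $\alpha>1/2$, and the minimax risk is at least of order $(n\log n)^{-\frac{2\alpha-1}{2\alpha}}$ for $\alpha>1$. They left open whether the logarithm can be removed and what happens for $\alpha\le1$. To our knowledge, theirs is the only earlier proof of the lower bound. It begins with a packing of the Grassmann manifold and stacks the resulting frames along a Gilbert--Varshamov code. Separation is then verified through canonical angles and von Neumann's trace inequality. Finally, Fano's inequality is applied on the event that each of about $n/\log n$ intervals receives its share of the positions.

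\paragraph{Contributions}
We prove that for every $\alpha>1/2$ the minimax risk is of exact order
\[
n^{-\frac{2\alpha-1}{2\alpha}},
\]
and that USVT attains it. The main simplification is in the lower bound. We set aside $k$ intervals, each of length $1/(2n)$, and let a node in the $a$-th interval connect to other nodes according to the $a$-th binary digit of their positions. If a node is alone in its interval, each digit that it reads affects one edge and nothing else, so the corresponding entry of $M$ can only be estimated with constant error. This gives risk of order $k/n$. The rank and $L_2$ norm of the graphon show that $k$ may be as large as $n^{1/(2\alpha)}$. This argument replaces all of the steps listed above.

The construction has several precedents. \citet[proof of Theorem 1.2]{chatterjee} obtains a lower bound for matrix estimation from the Bayes risk of a matrix with a few rows of independent entries. \citet{gao} use a bipartite block model built from binary words to show the cost of unknown node labels. Kernels that read binary digits are familiar examples in graph limit theory \citep[Chapter 13]{lovasz}. What we add is that intervals of length about $1/n$ produce such unstructured rows under uniform sampling, while keeping the eigenvalues small enough.

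For the upper bound we follow the plan of \citet{xu} and \citet{chenlei}, which compares $M$ with a truncated eigenfunction expansion. We replace their treatment of the diagonal by one application of Bessel's inequality. We also include short proofs of the known matrix estimates that the plan requires.

\paragraph{Organization}
Section~\ref{sec:spectral} introduces the graphon class and deals with the diagonal. The theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}, and Section~\ref{sec:discussion} concludes. Appendix~\ref{app:lemmas} proves two standard matrix lemmas. Appendix~\ref{app:design} concerns non-uniform positions and is not needed for the theorems.

\paragraph{Notation}
The Frobenius and operator norms are $\fro\cdot$ and $\op\cdot$, and $\two\cdot$ is the Euclidean or $L_2$ norm. We write $a\lesssim b$ if $a\le Kb$ for a constant $K$ depending only on the parameters $\alpha,C,\kappa$ introduced below, and $a\asymp b$ if also $b\lesssim a$.

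\section{Spectral Properties of Graphons}\label{sec:spectral}
This section collects what we need about the spectrum of a graphon.

\subsection{Eigenvalues of a graphon}
The operator $(T_Wf)(x)=\int_0^1W(x,y)f(y)\,dy$ on $L_2([0,1])$ is self-adjoint and Hilbert--Schmidt. It therefore has orthonormal eigenfunctions $\varphi_1,\varphi_2,\dots$, with eigenvalues $|\omega_1|\ge|\omega_2|\ge\cdots$, for which the truncations
\[
W_k(x,y):=\sum_{\ell=1}^k\omega_\ell\varphi_\ell(x)\varphi_\ell(y)
\]
satisfy
\begin{equation}\label{eq:parseval}
\two{W-W_k}^2=\sum_{\ell>k}\omega_\ell^2\qquad(k\ge0).
\end{equation}
The rank of $W$ is its number of nonzero eigenvalues. If the rank is finite, the list is padded with zeros.

\begin{definition}
For $\alpha>1/2$ and $C>0$, the class $\cW(\alpha,C)$ consists of all graphons with $|\omega_\ell|\le C\ell^{-\alpha}$ for every $\ell\ge1$.
\end{definition}

\subsection{Diagonal of a truncated graphon}\label{sec:diagonal}
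Identity \eqref{eq:parseval} says nothing about the null set $\{x=y\}$. The boundedness of $W$ gives all the control we need there.

\begin{lemma}\label{lem:diagonal}
Every graphon satisfies $\int_0^1W_k(x,x)^2\,dx\le k$ for all $k\ge1$.
\end{lemma}

\begin{proof}
For almost every $x$ we have $\omega_\ell\varphi_\ell(x)=\langle W(x,\cdot),\varphi_\ell\rangle$, so Bessel's inequality gives $\sum_{\ell\le k}\omega_\ell^2\varphi_\ell(x)^2\le\two{W(x,\cdot)}^2\le1$. By Cauchy--Schwarz,
\[
W_k(x,x)^2\le\Big(\sum_{\ell\le k}\omega_\ell^2\varphi_\ell(x)^2\Big)\Big(\sum_{\ell\le k}\varphi_\ell(x)^2\Big)\le\sum_{\ell\le k}\varphi_\ell(x)^2 .
\]
The right side integrates to $k$.
\end{proof}

\citet{chenlei} work with the subclass of $\cW(\alpha,C)$ in which $W_k(x,x)\to W(x,x)$ in $L_2([0,1])$. This condition holds for every \emph{step graphon}, meaning one that is constant on the products of cells of a partition of $[0,1]$ into finitely many intervals. Indeed, such a graphon has finite rank, and its eigenfunctions with nonzero eigenvalue are constant on the cells. For large $k$ we then have $W_k=W$ on every product of cells, including the diagonal ones. We prove the upper bound on all of $\cW(\alpha,C)$ and the lower bound with a step graphon, so both results apply to their class.

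\section{Main Results}\label{sec:main}
We first recall the estimator, and then state the two bounds.

\begin{algorithm}[ht]
\caption{USVT \citep{chatterjee,xu}}\label{alg:usvt}
\begin{algorithmic}[1]
\State Given $A$ and $\tau>0$, take a singular value decomposition $A=\sum_{i=1}^ns_iu_iv_i^T$.
\State Form $\widetilde M=\sum_{i:\,s_i\ge\tau}s_iu_iv_i^T$.
\State Obtain $\widehat M$ from $\widetilde M$ by clipping the entries to $[0,1]$ and setting the diagonal to zero.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\alpha>1/2$, $C>0$ and $\kappa>3$. The USVT estimator with $\tau=\kappa\sqrt n$ satisfies
\[
\sup_{W\in\cW(\alpha,C)}R_n(\widehat M,W)\lesssim n^{-\frac{2\alpha-1}{2\alpha}}.
\]
\end{theorem}

This includes the threshold $4\sqrt n$ recommended by \citet{chenlei}. The next theorem shows that no estimator has a better rate.

\begin{theorem}\label{thm:lower}
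Let $\alpha>1/2$ and $C>0$, and put $p=\min\{1/2,\,4^{-\alpha}C\}$. For each $n\ge2$ there is a step graphon $W^\star\in\cW(\alpha,C)$ such that every estimator $\widehat M$ satisfies
\[
R_n(\widehat M,W^\star)\ge\frac{p^2}{128}\,n^{-\frac{2\alpha-1}{2\alpha}}.
\]
\end{theorem}

\begin{remark}
The graphon $W^\star$ depends on $n$ but not on the estimator. The lower bound therefore holds even if the graphon is known and only the positions are hidden.
\end{remark}

\paragraph{Matching Rates}
Together, the theorems give
\[
\inf_{\widehat M}\sup_{W\in\cW(\alpha,C)}R_n(\widehat M,W)\asymp n^{-\frac{2\alpha-1}{2\alpha}}\qquad\text{for every }\alpha>\tfrac12 .
\]
By Section~\ref{sec:diagonal}, they imply the main upper and lower bounds of \citet[Theorems 4 and 5]{chenlei}. They also give the conclusion of Theorem 7 of that paper without its packing hypothesis. Theorem 6 of that paper asserts the same rate with a further supremum over all laws of the positions. Its lower bound follows at once from Theorem~\ref{thm:lower}. Its upper bound does not hold as stated, as we show in Appendix~\ref{app:design}.

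\section{Proofs}\label{sec:proofs}
The proofs of the two theorems are independent of each other. Both use the integer
\begin{equation}\label{eq:k}
k=\lceil n^{1/(2\alpha)}\rceil,\qquad\text{for which}\qquad n^{1/(2\alpha)}\le k\le\min\{n,\,2n^{1/(2\alpha)}\}.
\end{equation}

\subsection{Proof of Upper Bound (Theorem \ref{thm:upper})}
We use two known facts, both proved in Appendix~\ref{app:lemmas}. The first says that thresholding above the noise level competes with any low-rank approximation. It is a deterministic form of \citet[Theorem 1]{xu}; see \citet{bunea} for an earlier inequality of this kind. The second bounds the noise level.

\begin{lemma}\label{lem:threshold}
Suppose that $\op{A-M}\le\eta<\tau$. For every $n\times n$ matrix $N$ of rank at most $k$,
\[
\fro{\widehat M-M}^2\le8k\tau^2+\Big(1+\frac{4\tau^2}{(\tau-\eta)^2}\Big)\fro{M-N}^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:noise}
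For every graphon, $P(\op{A-M}>3\sqrt n)\le2e^{-n/20}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $N_{ij}=W_k(\xi_i,\xi_j)$ for all $i,j$, including $i=j$. Then $N$ has rank at most $k$. By \eqref{eq:parseval} and Lemma~\ref{lem:diagonal},
\[
E\fro{M-N}^2=n(n-1)\two{W-W_k}^2+n\int_0^1W_k(x,x)^2\,dx\le n^2\sum_{\ell>k}\omega_\ell^2+nk .
\]
On the event $\op{A-M}\le3\sqrt n$, apply Lemma~\ref{lem:threshold} with $\eta=3\sqrt n$. On its complement, use $\fro{\widehat M-M}^2\le n^2$ and Lemma~\ref{lem:noise}. This gives
\begin{equation}\label{eq:oracle}
R_n(\widehat M,W)\lesssim\frac kn+\sum_{\ell>k}\omega_\ell^2+e^{-n/20},
\end{equation}
with a constant depending only on $\kappa$. For $W\in\cW(\alpha,C)$ the sum is at most $C^2k^{1-2\alpha}/(2\alpha-1)$. By \eqref{eq:k}, each of the three terms is $\lesssim n^{-\frac{2\alpha-1}{2\alpha}}$.
\end{proof}

\subsection{Proof of Lower Bound (Theorem \ref{thm:lower})}
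Write the binary expansion of $y\in[0,1]$ as $y=\sum_{a\ge0}b_a(y)2^{-a-1}$, using the terminating expansion when there is a choice. The digits of a uniform variable are independent fair bits. Let
\[
J=\Big[\frac12,1\Big]=\{y:b_0(y)=1\},\qquad I_a=\Big[\frac{a-1}{2n},\frac a{2n}\Big)\quad(1\le a\le k).
\]
Since $k\le n$, these intervals are disjoint. Define
\begin{equation}\label{eq:hard}
W^\star(x,y)=W^\star(y,x)=p\,b_a(y)\qquad\text{for }x\in I_a,\ y\in J,\ 1\le a\le k,
\end{equation}
and let $W^\star=0$ elsewhere. Only finitely many digits are used, so $W^\star$ is a step graphon.

\begin{proposition}\label{prop:risk}
Let $n\ge2$, $1\le k\le n$ and $0<p\le1/2$. Every estimator satisfies
\[
R_n(\widehat M,W^\star)\ge\frac{p^2k}{128\,n}.
\]
\end{proposition}

\begin{proof}
Fix $i\ne j$. For $1\le a\le k$, let $G_a$ be the event that $\xi_j\in J$ and that $\xi_i$ is the only position in $I_a$. These $k$ events are disjoint, and
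\[
P(G_a)=\frac12\cdot\frac1{2n}\Big(1-\frac1{2n}\Big)^{n-2}\ge\frac1{8n}.
\]

Fix $a$. Condition on all $\xi_m$ with $m\ne j$, and on all digits of $\xi_j$ except $B:=b_a(\xi_j)$. This determines whether $G_a$ occurs, and $B$ remains a fair bit. Suppose that $G_a$ occurs. Then $M_{ij}=M_{ji}=pB$. No other entry of $M$ depends on $B$, because by \eqref{eq:hard} this digit is read only by nodes in $I_a$, and $i$ is the only such node. The edge variables of all pairs other than $\{i,j\}$ are therefore conditionally independent of $(B,A_{ij})$. We condition on them too, and on the internal randomness of the estimator if it has any.

Now $\widehat M_{ij}$ is a function of $A_{ij}$ alone. Let $t$ be its value when $A_{ij}=0$. The pair $(M_{ij},A_{ij})$ equals $(0,0)$ with conditional probability $1/2$, and $(p,0)$ with conditional probability $(1-p)/2\ge1/4$. Hence the conditional expectation of $(\widehat M_{ij}-M_{ij})^2$ is at least
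\[
\tfrac14\big(t^2+(t-p)^2\big)\ge\frac{p^2}8 .
\]
Adding the contributions of $G_1,\dots,G_k$ gives $E(\widehat M_{ij}-M_{ij})^2\ge p^2k/(64n)$. Summing over the $n(n-1)\ge n^2/2$ ordered pairs $(i,j)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
With $k$ as in \eqref{eq:k}, Proposition~\ref{prop:risk} gives the stated risk bound. It remains to check that $W^\star\in\cW(\alpha,C)$.

The range of $T_{W^\star}$ lies in the span of the $2k$ functions $\one_{I_a}$ and $b_a\one_J$, so $\omega_\ell=0$ for $\ell>2k$. Since the eigenvalues are ordered by absolute value, \eqref{eq:parseval} gives
\[
\ell\,\omega_\ell^2\le\two{W^\star}^2=2k\cdot\frac1{2n}\cdot\frac14\cdot p^2=\frac{p^2k}{4n}.
\]
For $\ell\le2k$, using $2\alpha>1$ and $2k\le4n^{1/(2\alpha)}$, we conclude that
\[
\ell^{2\alpha}\omega_\ell^2\le(2k)^{2\alpha-1}\,\frac{p^2k}{4n}=\frac{p^2(2k)^{2\alpha}}{8n}\le4^{2\alpha}p^2\le C^2 .\qedhere
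\]
\end{proof}

\section{Discussion}\label{sec:discussion}
Spectral decay with exponent $\alpha$ leaves room for about $n^{1/(2\alpha)}$ nodes whose connection probabilities cannot be inferred from the rest of the graph. Their rows alone force the minimax rate. No logarithm appears because we examine one interval at a time and add expectations, and so never need all intervals to be occupied at once.

The same argument shows that, for $2\le r\le n$, the minimax risk over graphons of rank at most $r$ is of order $r/n$. For this, take $k=r$ in the derivation of \eqref{eq:oracle}, and $k=\lfloor r/2\rfloor$, $p=1/2$ in Proposition~\ref{prop:risk}. One could also ask about smaller classes, such as positive semidefinite graphons or graphons with uniformly bounded eigenfunctions. Our example does not address these.

\appendix

\section{Proof of Upper Bound Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:threshold}]
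The last step of Algorithm~\ref{alg:usvt} does not increase the error in any entry, so it suffices to bound $\fro{\widetilde M-M}^2$. Let $r$ be the rank of $\widetilde M$. Let $Q$ be the orthogonal projection onto the column space of $\widetilde M-N$, which has dimension at most $r+k$. Then $(I-Q)\widetilde M=(I-Q)N$. Also $\op{\widetilde M-M}\le\op{\widetilde M-A}+\op{A-M}\le2\tau$. Therefore
\[
\fro{\widetilde M-M}^2=\fro{Q(\widetilde M-M)}^2+\fro{(I-Q)(N-M)}^2\le4\tau^2(r+k)+\fro{M-N}^2 .
\]
To bound $r$, consider the subspace $\operatorname{span}\{v_i:s_i\ge\tau\}\cap\ker N$, of dimension at least $r-k$. Every unit vector $v$ in it satisfies
\[
\two{(M-N)v}=\two{Mv}\ge\two{Av}-\eta\ge\tau-\eta .
\]
Summing the squares over an orthonormal basis of the subspace gives $(r-k)(\tau-\eta)^2\le\fro{M-N}^2$. Thus $r+k\le2k+\fro{M-N}^2/(\tau-\eta)^2$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
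This is the usual net argument \citep[Chapter 4]{vershynin}. Condition on the positions and put $Z=A-M$. Let $\mathcal N$ be a maximal $1/4$-separated subset of the unit sphere of $\mathbb R^n$. Comparing volumes of balls of radii $1/8$ and $9/8$ gives $|\mathcal N|\le9^n$. Each unit vector $u$ is within $1/4$ of some $v\in\mathcal N$, and then $|u^TZu-v^TZv|\le\op Z/2$. As $Z$ is symmetric, it follows that $\op Z\le2\max_{v\in\mathcal N}|v^TZv|$.

For a fixed unit vector $v$, the terms of $v^TZv=\sum_{i<j}2v_iv_jZ_{ij}$ are independent and centered. They lie in intervals whose squared lengths add up to $\sum_{i<j}4v_i^2v_j^2\le2$. Hoeffding's inequality gives $P(|v^TZv|>t)\le2e^{-t^2}$. Taking $t=\frac32\sqrt n$ and a union bound,
\[
P(\op Z>3\sqrt n)\le2\cdot9^ne^{-9n/4}\le2e^{-n/20},
\]
because $\log9<2.2$.
\end{proof}

\section{Arbitrary Latent Distributions}\label{app:design}
The eigenvalues of a graphon are defined with respect to Lebesgue measure. If the positions may have any law, these eigenvalues no longer control the risk.

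\begin{proposition}
Let $\alpha>1/2$, $C>0$ and $n\ge2$. There are a step graphon in $\cW(\alpha,C)$ and a law $\mu$ on $[0,1]$ such that, when the positions are drawn independently from $\mu$, every estimator has $n^{-2}E\fro{\widehat M-M}^2\ge1/512$.
\end{proposition}

\begin{proof}
Use \eqref{eq:hard} with $k=n$ and $p=1/2$, but replace each $I_a$ by a subinterval $I_a'$ of length $\varepsilon$. The resulting graphon has at most $2n$ nonzero eigenvalues, each bounded in absolute value by its $L_2$ norm $\sqrt{n\varepsilon/8}$. It thus lies in $\cW(\alpha,C)$ when $\varepsilon$ is small. Let $\mu$ agree with Lebesgue measure on $J$ and spread mass $1/(2n)$ uniformly over each $I_a'$. Then $(M,A)$ has the same law as in Proposition~\ref{prop:risk} with $k=n$ and $p=1/2$, which gives the bound.
\end{proof}

\end{document}
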